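\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\note}{\medskip\noindent\emph{Note:}\enspace}
\newcommand{\alg}{\textsf{EnumerateDisjoint}}
\newcommand{\Nl}{N^{\mathrm{light}}}
\newcommand{\Nh}{N^{\mathrm{heavy}}}

\title{On the Price of Avoiding Repetition\\ in Projected Model Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Projected model enumeration is the task of listing those assignments to a set
  of relevant variables which extend to models of a formula. Enumerators shorten
  this list by returning partial assignments. We ask how much this saves in the
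  worst case for a $k$-CNF formula with $n$ variables, relevant or not. For
  $k\ge3$ and large $n/k$, we show that the worst-case length of a shortest list
  without repetition is $2^{n-\Theta(\sqrt{n/k})}$, in contrast to the known
  $2^{n-\Theta(n/k)}$ without projection. We then allow each model to be
  represented up to $R$ times. For fixed $k\ge3$ and all $1\le R\le2^n$, the
  worst-case saving in the exponent is $\sqrt{n\log(2R)}$, up to factors
  polylogarithmic in~$n$. The lower bound on the size is unconditional and
  applies to all DNNF circuits over the relevant variables which represent each
  model at most $R$ times. In particular, there are 3-CNF formulae whose
  projections require d-DNNF circuits of size $2^{n-O(\sqrt n\log^2n)}$. For
  fixed~$k$, this is nearly matched by a randomized enumerator which uses
  polynomial space, no blocking clauses, and expected time
  $2^{n-\Omega(\sqrt n)}$.
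\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $F(X,Y)$ be a propositional formula over \emph{relevant} variables $X$ and
\emph{irrelevant} variables~$Y$. \emph{Projected model enumeration} asks for a
list of partial assignments, or \emph{cubes}, whose disjunction is equivalent to
$\exists Y\,F$. The task arises in image computation, predicate abstraction, and
weighted model integration. If the list is to be used for counting, its cubes
should be pairwise contradicting, that is, they should form a \emph{disjoint sum
of products (DSOP)}.

M\"ohle, Sebastiani, and Biere~\cite{MSB} give two enumerators for this task,
one without repetition and one with repetition. Both shrink the models they
find, so that one cube accounts for many assignments. The first relies on
blocking clauses, which later work avoids by chronological
backtracking~\cite{SSB}. The authors of~\cite{MSB} point out that the worst case
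is exponential for every algorithm, and they regard enumeration as a form of
knowledge compilation. This raises three questions. How much are short projected
models guaranteed to save over a truth table? How does the answer depend on the
amount of repetition we tolerate? Does a circuit do better than a list? A small
example shows how projection and disjointness interfere.

\begin{example}[Models which cannot be shortened]
  \label{ex:parity}
  Let $X=\{x_1,x_2,x_3,x_4\}$, $Y=\{e\}$, and
  \[
    F=(\neg e\vee x_1\vee x_2)\wedge(\neg e\vee\neg x_1\vee\neg x_2)\wedge
      (e\vee x_3\vee x_4)\wedge(e\vee\neg x_3\vee\neg x_4).
  \]
  The projection is $(x_1\oplus x_2)\vee(x_3\oplus x_4)$. With repetition, four
  cubes of length two suffice. Of the twelve projected models, eight have an odd
  number of ones and four have an even number. A cube with an unassigned
  variable covers equally many of each kind. Hence every DSOP contains at least
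  four cubes which assign all of~$X$.
\end{example}

Without projection, the worst case is understood. A $k$-CNF formula with $n$
variables can be converted into $2^{n-\Omega(n/k)}$ cubes, and this is optimal
up to the constant; see Miltersen, Radhakrishnan, and Wegener~\cite{MRW}. The
upper bound comes from H{\aa}stad's switching lemma~\cite{Hastad}, and the cubes
may be taken to be disjoint. Impagliazzo, Matthews, and Paturi~\cite{IMP}
construct such partitions for circuits of constant depth. Treating each
assignment to $Y$ separately extends the bound $2^{n-\Omega(n/k)}$ to
projections, where $n=|X|+|Y|$, but may list a model $2^{|Y|}$ times.

For the related problem of evaluating $\forall X\exists Y\,F$, Santhanam and
Williams~\cite{SW} obtain time $2^{n-n^{\Omega(1)}}$ for CNF formulae of
polynomial size. Calabro, Impagliazzo, and Paturi~\cite{CIP} rule out time
$2^{(1-\varepsilon)n}$ for 3-CNF under the strong exponential time hypothesis.
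Their result concerns running time and does not exclude that small
representations exist.

The standard circuit language without repetition is \emph{deterministic
decomposable negation normal form (d-DNNF)}~\cite{DM}. It includes DSOPs and
binary decision diagrams, and it can express both caching and decomposition into
components. Bova et al.~\cite{BCMS} separated it exponentially from its
nondeterministic variant DNNF by counting balanced rectangles. This method has
recently given exponential lower bounds for negating a d-DNNF~\cite{ABLV} and
for query lineages~\cite{Lineages}, while van Bremen and Pote~\cite{vBP} obtain
a superpolynomial separation of DNF from d-DNNF from arithmetic circuit lower
bounds. Counting balanced rectangles cannot come close to the size of the truth
table, since every function of $n$ variables is a disjoint union of
$2^{\lceil n/3\rceil}$ of them.

Nearly maximal bounds are known for monotone circuits computing sets which
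contain no rectangle with two large sides~\cite{Mehlhorn,Pippenger,GS}. That
method ignores repetition, so it cannot answer our questions either: with
unlimited repetition, every projection of a 3-CNF formula has a representation
of size $2^{(1-\Omega(1))n}$.

\paragraph{Our contributions}
Throughout, $n$ counts relevant and irrelevant variables together and is
sufficiently large.

For $k\ge3$ and large $n/k$, we show that the worst-case size of a smallest DSOP
for the projection of a $k$-CNF formula is $2^{n-\Theta(\sqrt{n/k})}$
(Theorem~\ref{th:dsop}). For fixed $k$, a DSOP can be enumerated in expected
time $2^{n-\Omega(\sqrt n)}$ and polynomial space. This algorithm applies the
switching lemma twice, in the manner known from circuits of constant depth.

Our main result is a lower bound for circuits (Theorem~\ref{th:lower}). For
every $1\le R\le2^n$ there is a 3-CNF formula with $O(n\log^2n)$ clauses such
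that every DNNF for its projection which represents each model at most $R$ times
has size at least
\[
  2^{\,n-O(\sqrt{n\log(2R)}\,\log^2n)}.
\]
The case $R=1$ applies to d-DNNF. Conversely, for fixed $k$, plain lists of
cubes achieve the saving $\sqrt{n\log(2R)}$ up to a factor $O(\sqrt{\log n})$.
This determines the trade-off between size and repetition over its whole range,
up to polylogarithmic factors in the saving (Theorem~\ref{th:tradeoff}).

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} contains definitions and the published results we use.
We treat enumeration without repetition in Section~\ref{sec:disjoint} and with
bounded repetition in Section~\ref{sec:bounded}. Section~\ref{sec:rect}
decomposes a circuit into rectangles with two large sides, and
Section~\ref{sec:hard} constructs a formula whose models admit no such
decomposition. We discuss the scope of the results in
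Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Projection and Covers}

A $k$-CNF formula is a set of clauses with at most $k$ literals each. For a
formula $F(X,Y)$ we write $m=|X|$, $t=|Y|$, and $n=m+t$. Its \emph{projection}
is the function $f=\exists Y\,F$ on $\{0,1\}^X$. The residual of $F$ under a
partial assignment $\alpha$ is $F|_\alpha$. We identify partial assignments with
cubes and call a cube \emph{total} if it assigns all of~$X$. The logarithm
$\log$ is binary.

A \emph{cover} of $f$ is a DNF formula over $X$ equivalent to~$f$, and its size
is its number of cubes. It is an \emph{$R$-cover} if no assignment satisfies
more than $R$ of the cubes. A DSOP is a 1-cover. We only require that each cube
entails~$f$, so our lower bounds do not depend on how models are shrunk.

\subsection{Circuits and Ambiguity}

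A \emph{DNNF} over $X$ is a circuit of $\wedge$- and $\vee$-gates, whose inputs
are constants and literals over $X$, in which the children of every
$\wedge$-gate mention pairwise disjoint sets of variables. Its size $|D|$ is its
number of gates and wires. We write $V(g)$ for the set of variables occurring at
or below a gate~$g$.

Reading $\vee$ as addition and $\wedge$ as multiplication gives each gate a
function $\#_g\colon\{0,1\}^{V(g)}\to\mathbb N$. Its support is the set of
models of $g$, and its value tells how often a model is represented. The
\emph{ambiguity} of $D$ is the maximum value of this function at the output
gate. In a \emph{d-DNNF}, no two children of an $\vee$-gate have a common model,
so the ambiguity is at most one. An $R$-cover of size $s\ge1$ is a DNNF of size
$O(ns)$ and ambiguity at most~$R$.

\subsection{Canonical Decision Trees}

Let $G$ be a DNF formula whose cubes are ordered. Its \emph{canonical decision
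tree} $T(G)$ is the leaf $0$ if $G$ has no cube, and the leaf $1$ if its first
cube is empty. Otherwise the tree queries all variables of the first cube and
continues, for each outcome $\alpha$, with $T(G|_\alpha)$. For a CNF formula we
take the tree of its negation and complement the leaves. The branches ending in
$1$ form a DSOP. We use the switching lemma in the following form.

\begin{fact}[{H{\aa}stad~\cite{Hastad}; see Beame~\cite[Lemma~1]{Beame}}]
  \label{fact:switch}
  Let $G$ be a DNF or CNF formula of width at most $w$ over $m$ variables. Let
  $U$ be a uniformly random set of $u\le m/(28w)$ variables and $\alpha$ a
  uniformly random assignment to the others. Then $T(G|_\alpha)$ has depth at
  least $d$ with probability at most $(7uw/m)^d\le4^{-d}$.
\end{fact}

In particular, the expected number of leaves is at most
$\sum_{d\ge0}2^d4^{-d}=2$.

\subsection{Expanders from Polynomials}

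\begin{fact}[{Guruswami, Umans, and Vadhan~\cite[Theorem~3.3]{GUV}}]
  \label{fact:guv}
  Let $E$ be an irreducible polynomial of degree $w$ over $\F_q$, and let
  $h,d$ be positive integers. For $\xi\in\F_q$ and a polynomial $P$ over $\F_q$
  of degree less than $w$, let
  \[
    \Gamma_\xi(P)=\bigl((P^{h^l}\bmod E)(\xi)\bigr)_{0\le l<d}\in\F_q^{\,d}.
  \]
  Then for every set $\mathcal P$ of at most $h^d$ such polynomials,
  \[
    \bigl|\{(\xi,\Gamma_\xi(P)):\xi\in\F_q,\ P\in\mathcal P\}\bigr|
    \ \ge\ \bigl(q-(w-1)(h-1)d\bigr)\,|\mathcal P|.
  \]
\end{fact}

\begin{fact}[{special case of \cite[Theorem~3.75]{LN}}]
  \label{fact:binomial}
  If $3$ divides $q-1$, the element $\gamma$ generates $\F_q^*$, and $w\ge3$ is
  a power of three, then $Z^w-\gamma$ is irreducible in $\F_q[Z]$.
\end{fact}

\section{Enumeration Without Repetition}
\label{sec:disjoint}

In this section $k\ge3$, and $n/k$ exceeds a sufficiently large absolute
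constant.

\subsection{Algorithm}

Let $F(X,Y)$ be a $k$-CNF formula. We put
\[
  w=\lceil\sqrt{n/k}\,\rceil,\qquad v=\lfloor m/(28k)\rfloor,\qquad
  u=\lfloor v/(28w)\rfloor .
\]
Consider a set $V\subseteq X$ of size $v$ and an assignment $\alpha$ to
$X\setminus V$. Let $G_\alpha$ be the DNF formula consisting of the branches
ending in $1$ of all trees $T(F|_{\alpha\eta})$ with $\eta\in\{0,1\}^Y$, ordered
by $\eta$ and then from left to right. It is equivalent to~$f|_\alpha$. We call
$\alpha$ \emph{good} if all these trees have depth at most~$w$, and \emph{bad}
otherwise. For good $\alpha$, the formula $G_\alpha$ has width at most~$w$. By
Fact~\ref{fact:switch} and a union bound over $\eta$, whenever $t\le w$ we have
\begin{equation}
  \label{eq:bad}
  \Pr_{V,\alpha}[\alpha\text{ is bad}]\le2^t4^{-w}\le2^{-w}.
\end{equation}
The cubes of $G_\alpha$ may overlap. The algorithm in Figure~\ref{fig:alg}
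removes the overlaps by a second restriction.

\begin{figure}[t]
  \centering
  \begin{tabular}{rl}
    & \alg\,$(F,X,Y)$\\[.4ex]
    \scriptsize1 & \textbf{if} $t>w$ \textbf{then}\\
    \scriptsize2 & \quad output every $x\in\{0,1\}^X$ for which $F|_x$ is
                   satisfiable, and \textbf{stop}\\
    \scriptsize3 & choose $V\subseteq X$ of size $v$ and $U\subseteq V$ of size
                   $u$ uniformly at random\\
    \scriptsize4 & \textbf{for all} assignments $\alpha$ to $X\setminus V$
                   \textbf{do}\\
    \scriptsize5 & \quad \textbf{if} $\alpha$ is bad \textbf{then}\\
    \scriptsize6 & \qquad output all total models of $f$ extending $\alpha$,
                   by exhaustive search\\
    \scriptsize7 & \quad \textbf{else for all} assignments $\beta$ to
                   $V\setminus U$ \textbf{do}\\
    \scriptsize8 & \qquad output $\alpha\wedge\beta\wedge C$ for every branch
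                   $C$ of $T(G_\alpha|_\beta)$ ending in $1$
  \end{tabular}
  \caption{Projected enumeration without repetition. The output cubes are
    branches of one decision tree, so no blocking clauses are needed.}
  \label{fig:alg}
\end{figure}

\subsection{Proofs}

\begin{proposition}
  \label{prop:alg}
  \alg\ always outputs a DSOP for $f$, of expected size at most
  $2^{n-\Omega(\sqrt{n/k})}$. For fixed $k$, it runs in polynomial space and
  expected time $2^{n-\Omega(\sqrt n)}$.
\end{proposition}

\begin{proof}
  The output consists of the accepting branches of a decision tree for $f$ and
  is therefore a DSOP.

  If $t>w$, there are at most $2^{n-t}$ cubes. We decide satisfiability in
  line~2 by branching on the $2^l-1$ satisfying assignments of a clause with
  $l\le k$ variables. This search has at most $(2^k-1)^{t/k}$ leaves, so for
  fixed $k$ the total time is $2^{n-\Omega(t)}$.

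  Let $t\le w$. Then $m\ge n/2$ and $u=\Omega(\sqrt{n/k})$. By~\eqref{eq:bad},
  line~6 outputs at most $2^{m-w}$ cubes and inspects at most $2^{n-w}$
  assignments in expectation. Fix $V$ and a good~$\alpha$. By
  Fact~\ref{fact:switch}, the trees in line~8 together have at most $2^{v-u+1}$
  leaves in expectation over~$U$. The expected size of the output is thus at
  most $2^{m-w}+2^{m-u+1}$.

  We do not store $G_\alpha$. Whenever we need its first cube which is not
  falsified, we regenerate it by depth-first traversals of the trees
  $T(F|_{\alpha\eta})$. This takes polynomial space and time
  $s_\alpha n^{O(1)}$, where $s_\alpha$ is the total number of leaves of these
  trees. The same traversal decides whether $\alpha$ is good. By
  Fact~\ref{fact:switch}, $\E_V\sum_\alpha s_\alpha\le2^{m-v+t+1}$. Up to a
  polynomial factor, the expected time spent outside line~6 is therefore at most
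  $2^{m-v+t+1}\cdot2^{v-u+1}=2^{n-u+2}$.
\end{proof}

The matching lower bound is a scaled version of Example~\ref{ex:parity}. As in
the reduction of~\cite{CIP}, few irrelevant variables select one of many
conditions.

\begin{proposition}
  \label{prop:parity}
  There is a $k$-CNF formula with $n$ variables such that every DSOP for its
  projection contains at least $2^{n-O(\sqrt{n/k})}$ total cubes.
\end{proposition}

\begin{proof}
  Let $b=\lceil\sqrt{n/(k-2)}\,\rceil$ and $m=n-4b$. Split $X$ into $b$ nonempty
  blocks, and each block into $b$ possibly empty groups of at most $k-2$
  variables. Introduce irrelevant variables $e_1,\dots,e_b$ and $y_1,\dots,y_b$.
  For all $i$ and $l$, require that $e_i$ implies that $y_l$ is the parity of
  group $l$ of block~$i$. Each of these constraints has at most $k$ variables.
  Further require $e_1\vee\dots\vee e_b$ and $y_1\oplus\dots\oplus y_b=1$. The
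  Tseitin transformation expresses these two constraints in 3-CNF using at most
  $2b$ more irrelevant variables. The projection $f$ states that some block has
  odd parity.

  Let $\chi(x)=(-1)^{x_1+\dots+x_m}$. The function $f$ is false on exactly
  $2^{m-b}$ assignments, and $\chi$ equals $1$ on all of them. Hence the sum of
  $\chi$ over the models of $f$ is $-2^{m-b}$. In a DSOP this sum splits over
  the cubes. A total cube contributes $\pm1$ and every other cube
  contributes~$0$. So at least $2^{m-b}=2^{n-5b}$ cubes are total.
\end{proof}

Propositions~\ref{prop:alg} and~\ref{prop:parity} together give our first
result.

\begin{theorem}[Disjoint cubes]
  \label{th:dsop}
  Let $k\ge3$ and let $n/k$ be sufficiently large. Over all projections of
  $k$-CNF formulae with $n$ variables, the maximum size of a smallest DSOP is
  $2^{n-\Theta(\sqrt{n/k})}$, with absolute implied constants.
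\end{theorem}

\note If repetition is unlimited, we may output $\alpha\wedge C$ for all
$\alpha$ and all $C\in G_\alpha$. These are at most $2^{n-v+1}$ cubes in
expectation. Together with the trivial bound $2^m$ for $m<n/2$, this gives the
bound $2^{n-\Omega(n/k)}$ mentioned in Section~\ref{sec:intro}.

\section{Enumeration With Bounded Repetition}
\label{sec:bounded}

\alg\ leaves variables unassigned only within one set~$U$. If repetition is
allowed, we can use several larger sets, at the cost of one repetition for each.

\begin{proposition}
  \label{prop:cover}
  Fix $k\ge3$, let $n$ be sufficiently large, and let $n^2\le R\le2^n$. Every
  projection of a $k$-CNF formula with $n$ variables has an $R$-cover of size at
  most $2^{n-\Omega(\sqrt{n\log R})}$.
\end{proposition}

\begin{proof}
  We keep $v=\lfloor m/(28k)\rfloor$ but now take
  $w=\lfloor\sqrt{n\log R}/(500k)\rfloor$, and we define good assignments with
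  respect to this~$w$. If $t>w$, we list all total models of~$f$. Otherwise
  $m\ge n/2$ and $v\ge n/(57k)$, which gives
  \begin{equation}
    \label{eq:wv}
    w\le v/8\qquad\text{and}\qquad 4w^2/v\le\min\{w/2,\ (\log R)/4\}.
  \end{equation}
  By~\eqref{eq:bad} we can fix $V$ such that at most a fraction $2^{-w}$ of the
  assignments $\alpha$ is bad. We list the total models of $f$ extending a bad
  assignment, of which there are at most $2^{m-w}$.

  A random subset of $V$ of size $w$ avoids a given set of at most $w$ variables
  with probability at least $(1-2w/v)^w\ge2^{-4w^2/v}$. Draw
  $\ell=\lceil n2^{4w^2/v}\rceil$ such subsets independently. Since
  $2^ve^{-n}<1$, there is an outcome $U_1,\dots,U_\ell$ in which every set of at
  most $w$ variables is avoided by some~$U_i$. For each $i$, we list all
  assignments to $X\setminus U_i$ which extend a good $\alpha$ and entail~$f$.

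  A model extending a good $\alpha$ satisfies a cube of $G_\alpha$. Some $U_i$
  avoids the variables of this cube, so the model is covered. It is covered at
  most once for each $i$, and $\ell\le2nR^{1/4}\le R$ by~\eqref{eq:wv}. The
  number of cubes is at most $(1+\ell)2^{m-w}\le3n\,2^{m-w/2}$.
\end{proof}

\section{From Circuits to Fat Rectangles}
\label{sec:rect}

The argument of Proposition~\ref{prop:parity} says nothing about circuits,
because its function has a binary decision diagram of linear size. For circuits,
the role of a cube with an unassigned variable is played by a rectangle with two
large sides.

A \emph{rectangle} is a set $A\times B$ with $A\subseteq\{0,1\}^{X'}$ and
$B\subseteq\{0,1\}^{X\setminus X'}$ for some $X'\subseteq X$. It is
\emph{$K$-fat} if $|A|\ge K$ and $|B|\ge K$. The set $X'$ is arbitrary and may
differ between rectangles. The next proof removes one gate at a time, as
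in~\cite{BCMS}, but selects the gate by its number of models, as in the
arguments of~\cite{Mehlhorn,Pippenger,GS}.

\begin{proposition}
  \label{prop:rect}
  Let $D$ be a DNNF over $m\ge1$ variables with ambiguity at most $R$, and let
  $K\ge2$ be an integer. There is a list of $K$-fat rectangles, consisting of
  models of $D$, such that every model lies in at most $R$ of them and all but
  $O(m|D|K^3)$ models lie in at least one.
\end{proposition}

\begin{proof}
  Make all gates binary. By conjoining gates $x\vee\neg x$, ensure that both
  children of each $\vee$-gate have the same variables and that the output gate
  mentions all variables. This preserves decomposability and the function $\#$
  at the output, and results in $O(m|D|)$ gates. From now on the sets $V(g)$
  stay fixed.

  To \emph{switch off} a gate means to set its function to zero permanently and
  to recompute the functions above it. Suppose we switch off a gate $g$ with
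  $V(g)\neq\emptyset$ and current function~$\#_g$. We claim that the function of
  every gate $g'$ at or above $g$ decreases by $\#_g\cdot e_{g'}$, where
  $e_{g'}$ is an $\mathbb N$-valued function of the variables in
  $V(g')\setminus V(g)$. This follows by induction. We have $e_g=1$, and
  $e_{g'}=0$ if $g'$ was switched off earlier. At an $\vee$-gate the decreases
  of the children add up. At an $\wedge$-gate only one child lies at or above
  $g$, by decomposability, and its decrease is multiplied by the unchanged
  function of the other child.

  As long as the support of the output has at least $K$ elements, let $g$ be the
  first gate in topological order whose support $A$ has at least $K$ elements.
  Then $V(g)\neq\emptyset$ and $g$ is not an input. The supports of its children
  have fewer than $K$ elements, so $|A|<K^2$. Switch off~$g$. The output
  decreases by a function whose support is a rectangle $A\times B$, which we
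  record. No gate is chosen twice.

  At the end, the original output function is the sum of all decreases and of a
  remainder supported on fewer than $K$ assignments. All summands are
  $\mathbb N$-valued. Hence the recorded rectangles consist of models, and each
  model lies in at most $R$ of them. Finally, discard the rectangles with
  $|B|<K$. There are $O(m|D|)$ of them, each with fewer than $K^3$ elements.
\end{proof}

\section{A Hard Formula for Circuits of Bounded Ambiguity}
\label{sec:hard}

The idea is as follows. Consider many unlikely and pairwise independent tests,
of which a small expected number $\lambda$ pass, and accept an assignment if at
least one passes. Among the accepted assignments, the average number of
\emph{pairs} of passing tests is about~$\lambda/2$. We choose the tests such
that a fat rectangle of accepted assignments has to force some test to pass,
while most other tests still behave randomly. On such a rectangle the average
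number of pairs is at least about~$\lambda$. The accepted assignments therefore
contain too few pairs to be partitioned into fat rectangles. A conjunction of
$O(\log(2R))$ copies raises this gap above~$R$. Weighing inputs with few
witnesses against inputs with more is a technique from communication complexity;
see, e.g., Klauck~\cite{Klauck}.

\subsection{Construction}
\label{sec:construction}

Let $n$ be sufficiently large and $r=2\lceil\log(2R)\rceil$. Until the proof of
Theorem~\ref{th:lower} we assume $\sqrt{nr}\log^2n\le n$, and $X$ is any set of
$m$ variables with $n/2\le m\le n$. We choose
\begin{itemize}
  \item $w$ as the least power of three with $w\ge\sqrt{n/r}$,
  \item $b$ as the least power of two with $b>100\,(n/w)\ln(2n)$,
  \item $q$ as the least power of $16$ with $q\ge n^4$.
\end{itemize}
Then $\log^2n\le w\le3\sqrt{n/r}$, $b=O(\sqrt{nr}\log n)$, and $b\le n$. We also
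put
\[
  a=bq,\qquad \lambda=\tfrac1{16},\qquad p=\lambda/a,\qquad L=q^8,\qquad
  K_0=q^{10b},\qquad \Delta=q^{30}.
\]

\paragraph{Blocks}
We fix $b$ \emph{blocks}, each a sequence of $w$ variables from $X$, such that
\begin{equation}
  \label{eq:blocks}
  \text{any $\lceil b/100\rceil$ blocks together miss fewer than $b$ variables.}
\end{equation}
To see that they exist, choose all entries independently and uniformly. We may
assume $b\le m$. A given set of $\lceil b/100\rceil$ blocks misses a given set
of $b$ variables with probability at most $\exp(-b^2w/(100n))<(2n)^{-b}$, and
there are at most $2^bn^b$ such pairs of sets. For an assignment $x$, let
$x[c]\in\{0,1\}^w$ be the sequence of its values on block~$c$.

\paragraph{Hash functions}
We apply Fact~\ref{fact:guv} with $d=12$, $h=q^{3/4}$, and the polynomial
$E=Z^w-\gamma$ of Fact~\ref{fact:binomial}. For $z\in\{0,1\}^w$ let
$P_z=\sum_{i<w}z_iZ^i$. Since $h$ is a power of two, coordinate $l$ of
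$\Gamma_\xi(P_z)$ is
\begin{equation}
  \label{eq:linear}
  \sum_{i<w}z_i\,\gamma^{\lfloor ih^l/w\rfloor}\,\xi^{\,ih^l\bmod w}.
\end{equation}
A \emph{seed} is a pair $s=(c,\xi)$ of a block and an element of~$\F_q$, so
there are $a$ seeds. We define
\[
  H_s\colon\{0,1\}^X\to\F_q^{12},\qquad H_s(x)=\Gamma_\xi(P_{x[c]}).
\]
By~\eqref{eq:linear}, each $H_s$ is linear over~$\F_2$.

\paragraph{Tests}
Let $\mathbb K$ be the field with $1/p=16a$ elements. Padding the binary code of
a seed with four zeros identifies the seeds with distinct elements
of~$\mathbb K$. Identify $\F_q^{12}$ with $(\F_{q^6})^2$ as a vector space over
$\F_2$, fix a surjective $\F_2$-linear map $\rho\colon\F_{q^6}\to\mathbb K$, and
let $Q(u_1,u_2)=\rho(u_1u_2)$. Given constants
$\kappa_i,\kappa_i'\in\mathbb K$ for $1\le i\le r$, called \emph{keys}, we say
that \emph{test $(i,s)$ passes at $x$} if
\[
  Q(H_s(x))=\kappa_is+\kappa_i'.
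\]
Let $N_i(x)$ be the number of seeds $s$ for which test $(i,s)$ passes at $x$.
Our function is
\[
  f(x)=\bigwedge_{i=1}^r\,[\,N_i(x)\ge1\,].
\]
The keys are chosen in the proof of Theorem~\ref{th:lower}. All propositions
before it hold for arbitrary keys.

\subsection{Encoding in 3-CNF}

The irrelevant variables guess $r$ seeds and the values of the corresponding
blocks. Letting each guess select among all $b$ blocks would take $rb$ selector
variables, which is too many for large~$r$. We therefore copy the blocks into
intermediate slots and check the guesses by sorting, a device known from
Gurevich and Shelah~\cite{GuS}.

\begin{proposition}
  \label{prop:encode}
  The function $f$ is the projection of a 3-CNF formula with
  $O(\sqrt{nr}\log^2n)$ irrelevant variables and $O(n\log^2n)$ clauses.
\end{proposition}

\begin{proof}
  Take $2r$ \emph{slots} and join each block to $\delta=\lceil\log(8rb)\rceil$
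  independent random slots. The probability that, for some $1\le l\le r$, some
  $l$ blocks have at most $l$ neighbors is at most
  $\sum_{l\ge1}b^l(2r)^l2^{-\delta l}\le\sum_{l\ge1}4^{-l}<1$. By Hall's theorem
  we can thus fix a graph in which every set of at most $r$ blocks can be
  matched to distinct slots. In addition, join the first block to all slots. The
  graph has $O(b\log n+r)$ edges.

  A \emph{record} is a tuple of $\log b+w=O(w)$ irrelevant variables. We
  introduce a record for each slot and a selector variable for each edge. The
  selector of an edge between block $c$ and a slot implies that the record of
  this slot equals $(c,x[c])$. Written bit by bit, these are $O(w)$ clauses of
  width at most three per edge. Relevant variables occur in no other clauses.

  For each $i\le r$ we introduce a record $(c_i,z_i)$ and irrelevant variables
  encoding an element $\xi_i\in\F_q$. A Boolean circuit with binary gates checks
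  three conditions.

  First, every slot has a true selector. This takes $O(b\log n+r)$ gates.

  Second, every $(c_i,z_i)$ equals the record of some slot. Append a least
  significant bit $0$ to the slot records and $1$ to the other records, and sort
  the $3r$ words by Batcher's network~\cite{Batcher}, which has $O(r\log^2r)$
  comparators. Check that every word ending in $1$ has a predecessor which
  agrees with it on all other bits. This takes $O(rw\log^2n)$ gates.

  Third, $Q(\Gamma_{\xi_i}(P_{z_i}))=\kappa_is_i+\kappa_i'$ for all $i$, where
  $s_i=(c_i,\xi_i)$. By~\eqref{eq:linear}, each equation can be checked with
  $O(w)$ field operations on $O(\log n)$ bits. This takes $O(rw\log^2n)$ gates
  in total.

  We add the Tseitin encoding of the circuit and assert its output. In a model
  of the resulting formula we have $z_i=x[c_i]$, so all tests $(i,s_i)$ pass and
  $f(x)=1$. Conversely, if $f(x)=1$, choose a passing seed for each $i$, match
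  the blocks involved to slots, and fill the remaining slots with the first
  block. The bounds follow from $rw\le3\sqrt{nr}$ and $bw=O(n\log n)$.
\end{proof}

\subsection{Proofs}

We first show that the hash values of a large set are spread out for most seeds,
and that a test behaves randomly on the sum of two spread-out values. We then
count pairs of passing tests on fat rectangles and derive the lower bound.

\subsubsection{Distribution of Hash Values}

\begin{proposition}
  \label{prop:lists}
  For each seed $s$, let $\Lambda_s\subseteq\F_q^{12}$ have at most $2L$
  elements. Then at most $K_0$ assignments $x$ satisfy $H_s(x)\in\Lambda_s$ for
  at least $a/50$ seeds~$s$.
\end{proposition}

\begin{proof}
  For a block $c$, let $\mathcal Z_c$ be the set of all $z\in\{0,1\}^w$ with
  $\Gamma_\xi(P_z)\in\Lambda_{(c,\xi)}$ for at least $q/100$ values~$\xi$. We
  claim that $|\mathcal Z_c|<q^9$. Otherwise apply Fact~\ref{fact:guv} to
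  $q^9=h^{12}$ of the polynomials $P_z$ with $z\in\mathcal Z_c$. Since
  $12wh\le12wq/n\le q/200$, they produce at least $0.995\,q^{10}$ distinct
  pairs. At most $2Lq$ of these pairs have their second component in the
  respective list, and each polynomial produces at most $0.99\,q$ other pairs.
  Hence $0.995\,q^{10}\le2q^9+0.99\,q^{10}$, which is false for large~$q$.

  Let $x$ be as in the statement. Then $x[c]\in\mathcal Z_c$ for at least
  $b/100$ blocks, because otherwise fewer than $(b/100)q+b(q/100)=a/50$ seeds
  would qualify. We describe $x$ as follows. For each block, we either name
  $x[c]$ as an element of $\mathcal Z_c$ or state that it is not in this set.
  Then we give the values of the variables missed by the named blocks, of which
  there are fewer than $b$ by~\eqref{eq:blocks}. There are at most
  $q^{9b}2^b\le K_0$ descriptions.
\end{proof}

\begin{proposition}
  \label{prop:mix}
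  Let $\mu,\nu\colon\F_q^{12}\to[0,1/L]$ have total masses $|\mu|,|\nu|\le1$.
  For every $\theta\in\mathbb K$,
  \[
    \Bigl|\sum_{u,v\,:\,Q(u+v)=\theta}\mu(u)\nu(v)\ -\ p\,|\mu|\,|\nu|\Bigr|
    \le\frac p{100}.
  \]
\end{proposition}

\begin{proof}
  This is the usual argument for Hadamard matrices~\cite{CG}. The indicator of
  $Q(u+v)=\theta$ is $p\sum_\psi\psi(Q(u+v)+\theta)$, where $\psi$ ranges over
  the $1/p$ additive characters of~$\mathbb K$. The trivial character
  contributes $p|\mu||\nu|$. For any other $\psi$, the character
  $\chi=\psi\circ\rho$ of $\F_{q^6}$ is nontrivial, and
  \[
    \psi(Q(u+v))=\chi(u_1u_2)\,\chi(v_1v_2)\,\chi(u_1v_2+u_2v_1).
  \]
  The last factor defines a $\pm1$-matrix of order $q^{12}$ with orthogonal
  rows, whose spectral norm is~$q^6$. The first two factors only change the
  signs of rows and columns. As $\mu$ and $\nu$ have Euclidean norm at most
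  $L^{-1/2}$, each nontrivial character contributes at most $pq^6/L$ in absolute
  value. The total error is at most $q^6/L=q^{-2}\le p/100$.
\end{proof}

\subsubsection{Pairs of Passing Tests}

Let $W=A\times B$ be a rectangle. We extend the elements of $A$ and $B$ by zeros
to all of~$X$. An element of $W$ is then a sum $x+x'$ with $x\in A$ and
$x'\in B$, and $H_s(x+x')=H_s(x)+H_s(x')$. We write $\E_W$ and $\Pr_W$ for the
uniform distribution on~$W$.

Given a set $S$ of at most two seeds, partition both $A$ and $B$ according to
the values of $H_s$ for $s\in S$. A product of a class of $A$ and a class of $B$
is an \emph{$S$-cell}. Every test with a seed in $S$ is constant on each
$S$-cell. Each side has at most $q^{24}$ classes, so its classes with fewer than
$K$ elements have fewer than $q^{24}K$ elements in total. Hence, if $W$ is
$K\Delta$-fat,
\begin{equation}
  \label{eq:thin}
  \Pr\nolimits_W[\text{the $S$-cell of the assignment is not $K$-fat}]
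  \le2q^{-6}\le\frac{\lambda}{100\,a^2}.
\end{equation}

\begin{proposition}
  \label{prop:pairs}
  Let $W$ be a $K_0\Delta^2$-fat rectangle of models of $f$. Then
  $\E_W\binom{N_i}2\ge0.85\,\lambda$ for every $1\le i\le r$.
\end{proposition}

\begin{proof}
  Let $W=A\times B$. Call a value $u$ \emph{heavy for $(A,s)$} if $H_s(x)=u$ for
  more than $|A|/L$ elements $x\in A$. There are at most $L$ such values, and we
  use the same term for other sets in place of~$A$. Test $(i,s)$ \emph{passes
  lightly} at $x+x'\in W$ if it passes, $H_s(x)$ is not heavy for $(A,s)$, and
  $H_s(x')$ is not heavy for $(B,s)$. Let $\Nl$ count the seeds for which this
  happens, and let $\Nh=N_i-\Nl$. These functions always refer to $A$ and $B$,
  also when we average them over a smaller rectangle.

  \smallskip\noindent\emph{Step 1: Few tests pass lightly.}
  For each seed, apply Proposition~\ref{prop:mix} to the distributions of $H_s$
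  on $A$ and on $B$, with the heavy values removed. This gives
  $\E_W\Nl\le1.01\,ap=1.01\,\lambda$. Since $N_i\ge1$ on~$W$,
  \begin{equation}
    \label{eq:heavy}
    \E_W\Nh\ge1-1.01\,\lambda\ge0.93.
  \end{equation}

  \smallskip\noindent\emph{Step 2: Lightly passing tests cannot be avoided.}
  Let $W'=A'\times B'$ be $K_0\Delta$-fat, with $A'\subseteq A$ and
  $B'\subseteq B$. Let $\Lambda_s$ be the set of values which are heavy for
  $(A,s)$ or for $(A',s)$, so $|\Lambda_s|\le2L$. Let $\mu_s$ be the
  distribution of $H_s$ on $A'$, set to zero on~$\Lambda_s$. Its values are at
  most $1/L$. By Proposition~\ref{prop:lists},
  \[
    \frac1a\sum_s(1-|\mu_s|)=\Pr_{x\in A',\,s}[H_s(x)\in\Lambda_s]
    \le\frac1{50}+\frac{K_0}{|A'|}\le0.03.
  \]
  Define $\nu_s$ from $B$ and $B'$ in the same way. Using
  Proposition~\ref{prop:mix} and
  $|\mu_s||\nu_s|\ge1-(1-|\mu_s|)-(1-|\nu_s|)$, we obtain
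  \begin{equation}
    \label{eq:light}
    \E_{W'}\Nl\ge\sum_s\bigl(p\,|\mu_s||\nu_s|-p/100\bigr)\ge0.93\,\lambda.
  \end{equation}

  \smallskip\noindent\emph{Step 3: Both kinds occur together.}
  Let $W_s\subseteq W$ be the set on which test $(i,s)$ passes, but not lightly.
  It is a union of $\{s\}$-cells, and $\Nh$ is the sum of the indicators of the
  sets~$W_s$. We apply~\eqref{eq:light} to those cells in $W_s$ which are
  $K_0\Delta$-fat and ignore the others. By~\eqref{eq:thin}
  and~\eqref{eq:heavy},
  \[
    \E_W[\Nh\Nl]\ge0.93\,\lambda\sum_s\bigl(\Pr\nolimits_W[W_s]-2q^{-6}\bigr)
    \ge0.93\,\lambda\cdot0.92\ge0.85\,\lambda.
  \]
  The claim follows from $\binom{N_i}2\ge\Nh\Nl$.
\end{proof}

For $0\le i\le r$ let $\Phi_i=\prod_{l=1}^i\binom{N_l}2$, so that $\Phi_0=1$.

\begin{proposition}
  \label{prop:product}
  For $0\le i\le r$, every $K_0\Delta^{i+1}$-fat rectangle $W$ of models of $f$
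  satisfies $\E_W\Phi_i\ge(0.8\,\lambda)^i$.
\end{proposition}

\begin{proof}
  We use induction on $i$, the case $i=0$ being trivial. Let $i\ge1$. For a set
  $S$ of two seeds, let $W_S\subseteq W$ be the set on which test $(i,s)$ passes
  for both $s\in S$. It is a union of $S$-cells, and $\binom{N_i}2$ is the sum
  of the indicators of these sets. The induction hypothesis applies to every
  cell which is $K_0\Delta^i$-fat. By~\eqref{eq:thin} and
  Proposition~\ref{prop:pairs},
  \[
    \E_W\Phi_i
    \ge(0.8\,\lambda)^{i-1}\sum_S\bigl(\Pr\nolimits_W[W_S]-2q^{-6}\bigr)
    \ge(0.8\,\lambda)^{i-1}(0.85\,\lambda-0.01\,\lambda)
    \ge(0.8\,\lambda)^i.\qedhere
  \]
\end{proof}

\subsubsection{Circuit Size}

\begin{theorem}[Lower bound]
  \label{th:lower}
  There is an absolute constant $C$ such that for all sufficiently large $n$ and
  all $1\le R\le2^n$ there is a 3-CNF formula $F(X,Y)$ with $|X|+|Y|=n$ and
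  $O(n\log^2n)$ clauses with the following properties.
  \begin{enumerate}
    \item[(i)] Every DNNF over $X$ of ambiguity at most $R$ which is equivalent
      to $\exists Y\,F$ has size at least $2^{\,n-C\sqrt{n\log(2R)}\log^2n}$.
    \item[(ii)] With unlimited repetition, $\exists Y\,F$ has a cover of size
      $2^{O(\sqrt{n\log(2R)})}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $t=\lceil C_1\sqrt{nr}\log^2n\rceil$, where $C_1\ge1$ is the constant in
  the bound on the irrelevant variables in Proposition~\ref{prop:encode}. Recall
  that $r\le4\log(2R)$. If $t>n/2$, the bound in~(i) is at most one for a
  suitable $C$, and the empty formula suffices. Otherwise the assumptions of
  Section~\ref{sec:construction} hold with $m=n-t$.

  Choose the keys independently and uniformly, and fix an assignment~$x$. For
  each $i$, the values $\kappa_is+\kappa_i'$ are uniform and pairwise
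  independent. Hence $\E\,N_i(x)=\lambda$ and
  $\E\binom{N_i(x)}2\le\lambda^2/2$, and by inclusion--exclusion
  $\Pr[N_i(x)\ge1]\ge\lambda-\lambda^2/2=31\lambda/32$. The variables $N_i(x)$
  for different $i$ are independent. Since $(31/20)^r\ge2^{r/2}\ge2R$, we get
  \[
    \E\Bigl[f(x)-\frac{R\,\Phi_r(x)}{(0.8\,\lambda)^r}\Bigr]
    \ge\Bigl(\frac{31\lambda}{32}\Bigr)^r-R\Bigl(\frac{5\lambda}8\Bigr)^r
    =\Bigl(\frac5{128}\Bigr)^r\Bigl(\Bigl(\frac{31}{20}\Bigr)^r-R\Bigr)
    \ge2^{-5r}.
  \]
  We can therefore fix keys for which
  \begin{equation}
    \label{eq:keys}
    \sum_xf(x)-\frac R{(0.8\,\lambda)^r}\sum_x\Phi_r(x)\ge2^{m-5r}.
  \end{equation}
  Let $F$ be the formula of Proposition~\ref{prop:encode} for these keys, with
  $Y$ padded to $t$ variables.

  Let $D$ be a DNNF for $f$ of ambiguity at most~$R$. Apply
  Proposition~\ref{prop:rect} with $K=K_0\Delta^{r+1}$, and let $W_1,W_2,\dots$
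  be the resulting rectangles. No assignment lies in more than $R$ of them, and
  $\Phi_r$ is nonnegative. Proposition~\ref{prop:product} gives
  \[
    R\sum_x\Phi_r(x)\ge\sum_j\sum_{x\in W_j}\Phi_r(x)
    \ge(0.8\,\lambda)^r\sum_j|W_j|.
  \]
  By~\eqref{eq:keys}, at least $2^{m-5r}$ models lie in none of the rectangles.
  Thus $O(m|D|K^3)\ge2^{m-5r}$. Since
  $\log K=O((b+r)\log n)=O(\sqrt{nr}\log^2n)$ and $m=n-t$, this proves~(i).

  For~(ii), observe that the values of a model on $r$ suitable blocks already
  entail~$f$. The number of such cubes is at most
  $(b2^w)^r=2^{O(\sqrt{nr})}$.
\end{proof}

\begin{theorem}[Trade-off]
  \label{th:tradeoff}
  Fix $k\ge3$, let $n$ be sufficiently large, and let $1\le R\le2^n$. Write the
  maximum size of a smallest $R$-cover, over all projections of $k$-CNF formulae
  with $n$ variables, as $2^{n-\sigma}$. Then
  \[
    \Omega\Bigl(\sqrt{n\log(2R)/\log n}\Bigr)\le\sigma\le
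    O\Bigl(\sqrt{n\log(2R)}\,\log^2n\Bigr).
  \]
  For $R=1$ and for $R\ge n^2$ we have $\sigma=\Omega(\sqrt{n\log(2R)})$. The
  same bounds hold for DNNFs over the relevant variables of ambiguity at most
  $R$ in place of $R$-covers and, with $R=1$, for d-DNNFs.
\end{theorem}

\begin{proof}
  The upper bound on $\sigma$ is Theorem~\ref{th:lower}. The lower bound is
  Proposition~\ref{prop:cover} if $R\ge n^2$. If $R<n^2$, then
  $\log(2R)\le3\log n$, and Proposition~\ref{prop:alg} gives
  $\sigma=\Omega(\sqrt n)$. Passing from covers to circuits multiplies the size
  by $O(n)$, which does not affect these bounds.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For fixed $k$, projection alone and disjointness alone each permit a saving
which is linear in~$n$. By Theorem~\ref{th:dsop}, the two together reduce it to
$\Theta(\sqrt n)$. This limit applies to every irredundant enumerator,
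including those of~\cite{MSB,SSB}, whatever decision heuristic, shrinking
procedure, or entailment check it uses.

Theorem~\ref{th:lower} shows that two natural remedies help little in the worst
case. The first is to return a circuit. Any procedure whose trace is a d-DNNF
for the projection needs $2^{n-O(\sqrt n\log^2n)}$ steps on some 3-CNF formulae,
although $2^{O(\sqrt n)}$ overlapping cubes describe the same projections. The
second is to tolerate some repetition. To guarantee size $2^{(1-\varepsilon)n}$
for a fixed $\varepsilon>0$, one has to allow a model to be represented
$2^{\Omega(n/\log^4n)}$ times.

These bounds concern representations over the relevant variables. They do not
apply to counting algorithms which use subtraction or to circuits which retain
irrelevant variables. The hard formulae of Theorem~\ref{th:lower} are obtained
by probabilistic choices and are not given explicitly. For the covers of
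Section~\ref{sec:bounded} we have bounded the size only, not the time needed to
find them.

\section{Conclusion}
\label{sec:conclusion}

For $k$-CNF formulae with fixed $k\ge3$, short projected models with at most $R$
repetitions save $\sqrt{n\log(2R)}$ in the exponent in the worst case, up to
polylogarithmic factors. Within these factors, DNNF circuits of the same
ambiguity save no more. For disjoint cubes the saving is known up to a constant.

It remains open whether the logarithmic factors can be removed, in particular
whether the saving for d-DNNF is $\Theta(\sqrt n)$. It would also be interesting
to know whether projected model counting for 3-CNF is possible in time
$2^{n-n^{1/2+\varepsilon}}$ for some $\varepsilon>0$. By
Theorem~\ref{th:lower}, such an algorithm could not work by compiling the
projection into d-DNNF.

\end{document}
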